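# THE NON IMPROVING SIMPLEX ALGORITHM WITH RANDOM MARGINS AND WORST CASE COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *The iteration bound of Paparrizos' simplex algorithm for the Transportation Problem (TP) depends on the supplies and demands (the margins) but not on the costs. We ask for the best bound of this kind when the margins are typical. Draw the margins of an $n\times n$ TP uniformly among the positive integer vectors with total $D$, where $D$ is superpolynomial in $n$, and let an adversary choose the costs afterwards. With probability tending to one, the largest possible number of iterations is*
$$\min\{D,\ 2^{\sqrt{n\log_2 n}}\}^{1+o(1)}.$$
*The same holds for the largest number of linear pieces of the optimal partial transport cost. For $m\times n$ problems we prove an upper bound for every shape. When that bound is superpolynomial, its exponent is asymptotically exact, provided that $\min\{m,n\}$ is at least $(m+n)^{1/2+\gamma}$ or at most $(m+n)^{1/2-\gamma}$ for a fixed $\gamma>0$.*

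Keywords: Transportation problem, forest algorithms, parametric flows, partial transport, random subset sums.

## 1. INTRODUCTION

Paparrizos [11] gave a forest algorithm that solves a TP with $m$ supply nodes, $n$ demand nodes and total demand $D$ in at most $\mu D-\mu(\mu-1)/2$ iterations, where $\mu=\min\{m,n\}$. He left open whether this bound can be improved. The bound can be computed from the margins alone, and it then holds for all cost matrices at once.

This suggests the following question. *Once the margins are fixed, how many iterations can the costs force?* For special margins, such as $a_k=b_k=2^k$, a construction going back to Zadeh [14] forces exponentially many. One might expect that typical margins admit no bad costs. One might equally expect that $mn$ freely chosen costs suffice to imitate Zadeh's example on almost any large margins.

In this paper we show that both expectations are wrong. Put $N=m+n$ and
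$$\lambda=\min\Big\{\log D,\ \frac{\mu}{2},\ \sqrt{\tfrac12 N\log N}\Big\}, \tag{1}$$
where logarithms are to base 2, and assume that $\lambda/\log N\to\infty$. For almost all margins with total $D$, no cost matrix forces more than $2^{(1+o(1))\lambda}$ iterations. If $\mu\ge N^{1/2+\gamma}$ or $\mu\le N^{1/2-\gamma}$ for a fixed $\gamma>0$, then for almost all margins some cost matrix forces $2^{(1-o(1))\lambda}$ iterations.

For square problems with superpolynomial $D$, the bound of [11] therefore has the right exponent for almost all margins until $\log D$ reaches $\sqrt{n\log n}$. Beyond this threshold the exponent stops growing, however large $D$ becomes. The subexponential upper bound also holds for arbitrary margins after a small random perturbation.

Earlier lower bounds use specially chosen margins. This is so for the examples of Zadeh [14] and of Disser and Skutella [6] for the successive shortest path method, and for the assignment problems of [10]. The polynomial bounds of Brunsch et al. [4], who perturb the costs, and of Bach et al. [2], who perturb the right hand side, draw the noise after the adversary has moved. They do not apply to costs chosen with knowledge of the noise. In our model nature moves first, as in the semi-random models surveyed in [12]. We know of no earlier subexponential upper bound or superpolynomial lower bound for TPs in this model.

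Several of our tools have known origins. Contracting arcs of large flow is familiar from Orlin [9]. The doubling step in Lemma 8 is Zadeh's, in a form close to that of [6]. Density and threshold results for random subset sums are due to Lueker [8] and to Borgs, Chayes and Pittel [3]. Lemma 10 uses the pairwise independence of subset sums, as in [7], and a comparison with a planted distribution, as in [1].

Section 2 fixes the notation and Section 3 recalls the algorithm. The upper bound is proved in Section 4 and the lower bound in Section 5. The last section lists what remains open.

## 2. PRELIMINARIES

A TP has $m$ *row nodes* with supplies $a_i$, $n$ *column nodes* with demands $b_j$, and an arc of cost $c_{ij}$ directed from each row $i$ to each column $j$. The *margins* $a_i,b_j$ are positive integers with $\sum a_i=\sum b_j=D$. A *plan* is a matrix $x\ge0$ with row sums at most $a_i$ and column sums at most $b_j$. The TP asks for a cheapest plan of total $D$. The *imbalance* $\sigma(Z)$ of a set $Z$ of nodes is the supply of its rows minus the demand of its columns.

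DEFINITION 1: A *feasible forest* $F$ is a spanning forest with one root in each component, together with a plan that is supported on $F$ and meets the margin of every non-root node exactly. The *value* $y_z$ of a non-root node $z$ is the flow on the arc joining it to its parent. The value of a root is its unused supply or unmet demand. The *level* $L(F)$ is $D$ minus the total of the plan.

Let $T_z$ consist of $z$ and its descendants. Adding the constraints over $T_z$ gives
$$y_z=|\sigma(T_z)|\le D. \tag{2}$$
The components rooted at rows form the *surplus forest* $F^S$. The others form the *deficit forest* $F^D$.

For real $\delta$ let
$$\Phi(\delta)=\max\Big\{\sum(\delta-c_{ij})x_{ij} : x\text{ is a plan}\Big\}.$$
This is the conjugate of the *partial transport cost*, the convex function that gives the least cost of a plan with a prescribed total. Hence the breakpoints of $\Phi$ are the slopes of the linear pieces of that function.

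DEFINITION 2: $W(a,b)$ is the largest number of iterations of the algorithm of Section 3, over all costs and all choices among tied entering arcs. $\Pi(a,b)$ is the largest number of breakpoints of $\Phi$, over all costs.

The margins are determined by the $N-2$ *free margins* $a_1,\dots,a_{m-1},b_1,\dots,b_{n-1}$.

DEFINITION 3: Random margins with total $D$ are *uniform* if all admissible pairs $(a,b)$ are equally likely. They are *$\varphi$-spread* if the law of the free margins is at most $\varphi$ times a product law on $\mathbb Z^{N-2}$ under which each coordinate takes each value with probability at most $\varphi/D$.

For example, take any margins and add to each free margin an independent number, uniform on at least $D/\varphi$ consecutive integers. Adjust $a_m$ and $b_n$ to keep the total $D$. If all margins necessarily remain positive, the result is $\varphi$-spread.

Geometric variables take values in $\{1,2,\dots\}$. We use Bernstein's inequality [13, Theorem 2.8.1] in the following form. If the $X_i$ are independent and geometric with means $M_i$, then for any fixed signs
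$$\Pr\Big(\Big|\sum\pm(X_i-M_i)\Big|>s\Big)\le2\exp\Big(-\kappa\min\Big\{\frac{s^2}{\sum M_i^2},\frac{s}{\max M_i}\Big\}\Big), \tag{3}$$
where $\kappa>0$ is an absolute constant.

## 3. ALGORITHM DESCRIPTION

The algorithm of [11] maintains a feasible forest $F_t$ and dual variables $u_i,v_j$. The reduced costs $w_{ij}=c_{ij}-u_i-v_j$ vanish on the arcs of $F_t$.

STEP 0. (*Start*). $F_0$ has no arcs, every node is a root, and $u=v=0$.

STEP 1. (*Entering arc*). Stop if $F_t^S$ is empty. Otherwise choose a row $g\in F_t^S$ and a column $h\in F_t^D$ with least reduced cost, and put $\delta_t=w_{gh}$.

STEP 2. (*Ratio test*). Send flow from the root above $g$, through $(g,h)$, to the root above $h$. The values that decrease are those of the rows on the surplus part of this path and of the columns on its deficit part. Send the largest feasible amount $\Delta_t$, and let $z$ be the first of these nodes whose value is then zero.

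STEP 3. (*Update*). Detach $T_z$ from its parent, or cancel the root status of $z$, and hang $T_z$ on the other side by the arc $(g,h)$. If $T_z$ joins the surplus forest, subtract $\delta_t$ from its $u_i$ and add $\delta_t$ to its $v_j$. Otherwise do the opposite. Return to Step 1.

Other initial dual values amount to a change of costs, so they are covered by Definition 2. Each iteration lowers the level by $\Delta_t\ge0$. Using the strong trees of Cunningham [5], Paparrizos [11, Theorems 1 and 8] proved that the algorithm solves the TP and that
$$W(a,b)\le\mu D. \tag{4}$$

## 4. THE UPPER BOUND

This section is devoted to the following result.

THEOREM 1: *Fix $\varepsilon>0$ and $C>0$.*

*(a) If $N$ is large and the margins are $N^C$-spread, then*
$$\log W(a,b)\le(1+\varepsilon)\sqrt{\tfrac12N\log N}$$
*with probability at least $1-N^{-\varepsilon N/2}$.*

*(b) If the margins are uniform, $N\to\infty$ and $\lambda/\log N\to\infty$, then $\log W(a,b)\le(1+\varepsilon)\lambda$ with probability tending to one.*

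We shall show that a long run must contain a single forest with many very small values. Such a forest has a short description that does not involve the costs, so a union bound can exclude it.

Add two auxiliary nodes $s^*$ and $d^*$, an arc from each row root to $s^*$, and an arc from $d^*$ to each column root. A feasible forest then becomes a *surplus tree* rooted at $s^*$ and a *deficit tree* rooted at $d^*$. These have $N$ arcs in all, and the arc above $z$ carries the value $y_z$.

LEMMA 2: *Let $\xi>0$, and suppose that at most $k$ values of $F_s$ are smaller than $\xi$. Then fewer than $2^{k/2+2}$ indices $t\ge s$ satisfy $L(F_s)-L(F_t)<\xi$.*

*Proof:* An iteration changes the value on an arc by at most the decrease of the level, and an arc leaves only with value zero. So the arcs of value at least $\xi$ in $F_s$ belong to all the forests in question. Contract them. Each of these forests becomes a pair of rooted trees with at most $k$ non-root nodes in all.

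Call an arc *rising* if it points away from the root in the surplus tree, or towards the root in the deficit tree. Call it *falling* otherwise. By Steps 2 and 3, in each iteration one tree loses the subtree below a falling arc, and the other gains a subtree below a rising arc.

For a non-root node, list the types of the arcs on the path from the root to it, preceded by one extra entry "rising". Its *rank* is one plus the number of changes of type in this list. The rank is odd exactly when the last arc is rising. Along a path from the root, ranks increase in steps of 0 or 1.

The *profile* of a tree is $(n_1,n_2,\dots)$, where $n_r$ counts its nodes of rank $r$. When a tree gains a subtree, the least rank gained is odd. When it loses one, the least rank lost is even. Its other nodes keep their ranks. Hence the vector
$$(n_1,-n_2,n_3,-n_4,\dots)$$
increases lexicographically, in both trees, at every iteration. In particular neither tree repeats a profile.

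If a tree has $\ell$ non-root nodes, then $(n_1+1,n_2,n_3,\dots)$, with trailing zeros removed, is a composition of $\ell+1$. There are $2^\ell$ such compositions. In every forest one of the two trees has $\ell\le k/2$. The number of forests is therefore at most $2\sum_{0\le\ell\le k/2}2^\ell<2^{k/2+2}$. □

Write the values of a forest in increasing order as $y_{(0)}\le\dots\le y_{(N-1)}$.

LEMMA 3: *Let $R>0$. If every feasible forest has an index $k$ with $y_{(k)}\ge2^{k/2}D/R$, then $W(a,b)\le8R$.*

*Proof:* We cut a run into consecutive blocks of forests. If a block starts at $F_s$, take such an index $k$ for $F_s$ and put $\xi=2^{k/2}D/R$. The block consists of the $F_t$ with $t\ge s$ and $L(F_s)-L(F_t)<\xi$. By Lemma 2 it has fewer than $4R\xi/D$ members.

The level falls by at least $\xi$ between the start of this block and the start of the next. For the last block, $\xi\le D$ by (2). So the numbers $\xi$ sum to at most $2D$, and there are fewer than $8R$ forests. □

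LEMMA 4: *If $d$ is the smallest margin, then $W(a,b)\le8(\mu+1)2^{\mu/2}D/d$.*

*Proof:* Remove the $\mu+1$ arcs of smallest value from the two trees of a feasible forest. This leaves $\mu+1$ components without an auxiliary node. They cannot all contain both a row and a column, so one is a single node. Its margin is the sum of the values on its arcs, all of which were removed. Thus $y_{(\mu)}\ge d/(\mu+1)$, and Lemma 3 applies. □

In the *geometric model* the free margins are independent and geometric, with mean $D/m$ for rows and $D/n$ for columns.

LEMMA 5: *For uniform margins, the law of the free margins is at most $4N^2$ times their law in the geometric model. In particular, uniform margins are $4N^2$-spread.*

*Proof:* Put $p=n/D$. An admissible vector $(b_1,\dots,b_{n-1})$ has uniform probability $1/\binom{D-1}{n-1}$ and geometric probability at least $p^{n-1}(1-p)^{D-n}$. The ratio of the second to the first is at least $\binom Dnp^n(1-p)^{D-n}$.

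This is the probability of the mode of a binomial variable with mean $n$. By Markov's inequality that variable is below $2n$ with probability at least $1/2$, so the ratio is at least $1/(4n)$. The rows are treated likewise, and $16mn\le4N^2$. □

*Proof of Theorem 1:* (a) Put $\varphi=N^C$ and
$$H=\Big\lceil(1+\varepsilon/2)\sqrt{\tfrac12N\log N}\Big\rceil,$$
so that $2H\le N$ for large $N$. If $D<2^H$, the claim follows from (4). Assume $D\ge2^H$. It suffices to bound the probability that $W>8\cdot2^H$.

In that event Lemma 3 and (2) give a feasible forest and distinct nodes $z_0,\dots,z_{2H-1}$ whose sets $Z_k=T_{z_k}$ satisfy
$$|\sigma(Z_k)|<\xi_k:=2^{k/2-H}D,\qquad 0\le k<2H. \tag{5}$$
The sequence $(Z_k)$ is determined by the list $(z_k)$ and by naming, for each node, its nearest proper ancestor in the list, if there is one. So at most $N^{2H}(2H+1)^N$ sequences arise from rooted forests.

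Fix one of them. The $\sigma(Z_k)$ are linearly independent forms in the $N$ margins, because their coefficients on $z_0,\dots,z_{2H-1}$, ordered compatibly with ancestry, form a triangular matrix with diagonal entries $\pm1$. After $a_m$ and $b_n$ are eliminated, they are affine forms in the free margins whose linear parts have rank at least $2H-2$. Choose $2H-2$ forms and $2H-2$ free margins with a nonsingular coefficient matrix.

Under the product law of Definition 3, condition on the other free margins. The values of the chosen forms then determine the chosen margins, so each vector of values has probability at most $(\varphi/D)^{2H-2}$. As $\xi_k\ge1$, condition (5) allows at most $3\xi_k$ integer values for the $k$th form. Since the $\xi_k$ increase, the probability of (5) under the true law is at most
$$\varphi\prod_{k=2}^{2H-1}\big(3\varphi\,2^{k/2-H}\big)\le(3\varphi)^{2H}2^{-(H-1)^2}.$$
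Summing over the sequences gives
$$\log\Pr(W>8\cdot2^H)\le2H\log(3\varphi N)+N\log(2H+1)-(H-1)^2.$$
The right side equals $\big(\frac12-\frac12(1+\varepsilon/2)^2+o(1)\big)N\log N$, which is below $-\frac\varepsilon2N\log N$ for large $N$.

(b) We treat the three terms of (1). By (4), $\log W\le\log D+\log N$. Next, a uniform supply takes any given value with probability at most $(m-1)/(D-1)\le m/D$, and similarly for demands. Hence $d\ge D/N^3$ with probability at least $1-1/N$, and then Lemma 4 gives $\log W\le\mu/2+O(\log N)$. The third term is covered by (a) and Lemma 5. As $\log N=o(\lambda)$, the claim follows. □

## 5. THE LOWER BOUND

We now show that the exponent, including its constant, is attained.

THEOREM 6: *Fix $\varepsilon,\gamma>0$. Let the margins be uniform, with $N\to\infty$ and $\lambda/\log N\to\infty$. Assume that $\mu\ge N^{1/2+\gamma}$ or $\mu\le N^{1/2-\gamma}$. Then, with probability tending to one,*
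$$(1-\varepsilon)\lambda\le\log\Pi(a,b)\le\log W(a,b)\le(1+\varepsilon)\lambda.$$
*The lower bound is achieved by costs that are zero or powers of two, whatever choices are made among tied entering arcs.*

The first two lemmas hold for all margins. They reduce the theorem to a statement about subset sums.

LEMMA 7: *In any run, every breakpoint of $\Phi$ is one of the numbers $\delta_t$. In particular $\Pi(a,b)\le W(a,b)$.*

*Proof:* Given $F_t$ and $\delta$, put $U_i=u_i+\delta$ and $V_j=v_j-\delta$ on $F_t^S$, and put $U_i=u_i$ and $V_j=v_j$ on $F_t^D$. Call $(t,\delta)$ *good* if
$$U_i+V_j\le c_{ij},\qquad U_i\le\delta,\qquad V_j\le0\qquad\text{for all }i,j. \tag{6}$$
The first inequality is tight on the arcs of $F_t$. The other two are tight at the roots, whose dual variables are still zero. If $(t,\delta)$ is good, every plan satisfies
$$\sum(\delta-c_{ij})x_{ij}\le\sum(\delta-U_i)a_i-\sum V_jb_j,$$
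with equality for the plan of $F_t$. That plan then attains $\Phi(\delta)$.

The pair $(0,\delta)$ is good for $\delta\le\delta_0$. Step 3 leaves $U$ and $V$ unchanged at $\delta=\delta_t$, so if $(t,\delta_t)$ is good then so is $(t+1,\delta_t)$. When $\delta$ increases with the forest fixed, the only inequalities in (6) that tighten are those for a surplus row and a deficit column. They read $\delta\le w_{ij}$.

Hence $\delta_{t+1}\ge\delta_t$, and $(t+1,\delta)$ is good for $\delta_t\le\delta\le\delta_{t+1}$, where $\delta_{t+1}=\infty$ if $F_{t+1}$ is the last forest. So $\Phi$ is affine on each of these intervals and on $(-\infty,\delta_0]$. □

DEFINITION 4: A *ladder of height $K$* consists of pairwise disjoint node sets $P_1,\dots,P_K,Q_1,\dots,Q_K$ such that the numbers $\alpha_k=\sigma(P_k)$ and $\beta_k=-\sigma(Q_k)$ are positive and
$$\alpha_k\ge\sum_{l<k}\beta_l,\qquad\beta_k\ge\sum_{l<k}\alpha_l. \tag{7}$$

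LEMMA 8: *If there is a ladder of height $K$, then some cost matrix with entries in $\{0,1,2,4,\dots,2^K\}$ gives $\Phi$ at least $2^{K-1}$ breakpoints.*

*Proof:* Put $e_{11}=1$, $e_{kk}=2^k$ for $k\ge2$, and $e_{kl}=2^{\max\{k,l\}-1}$ for $k\ne l$. Let $\Phi_k$ be the function $\Phi$ for supplies $\alpha_1,\dots,\alpha_k$, demands $\beta_1,\dots,\beta_k$ and costs $e$. Its definition does not require equal totals.

We claim that every odd integer in $(0,2^k)$ is a breakpoint of $\Phi_k$. This is clear for $k=1$. In passing to $k+1$, all new arcs cost $2^k$, except the diagonal one, which costs $2^{k+1}$. So $\Phi_{k+1}(\delta)=\Phi_k(\delta)$ for $\delta\le2^k$.

For $2^k\le\delta\le2^{k+1}$ the new diagonal arc is not needed. A plan on the old nodes is best completed by sending all remaining old supply to the new column and meeting all remaining old demand from the new row. This is feasible by (7). Each unit shipped between old nodes displaces two units on new arcs, so
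$$\Phi_{k+1}(\delta)=(\delta-2^k)\sum_{l\le k}(\alpha_l+\beta_l)+\Phi_k(2^{k+1}-\delta).$$
The claim follows by induction.

In the given TP, assign cost 0 to the arcs inside each set of the ladder. Assign cost $e_{kl}$ to the arcs from rows of $P_k$ to columns of $Q_l$, and cost $2^K$ to all remaining arcs. Let $0<\delta<2^K$. A plan attaining $\Phi(\delta)$ uses no arc of the last kind, so the columns of $P_k$ are served only from $P_k$.

These columns are saturated. Otherwise, as $\sigma(P_k)>0$, some row of $P_k$ has unused supply or ships outside $P_k$, and sending part of that amount to an unsaturated column of $P_k$ is profitable. Symmetrically, the rows of $Q_k$ ship all their supply within $Q_k$.

The flows between the sets therefore form a plan for $(\alpha,\beta)$. Conversely, every such plan can be realized by splitting it proportionally among the residual supplies and demands. Hence $\Phi-\Phi_K$ is linear on $(0,2^K)$. □

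It remains to find a tall ladder in random margins. To obtain the exact constant, each set must be selected from a large pool of nodes, and the nodes not selected must be used again. We first set aside a small reserve for each set. The reserve will ensure that a selection reveals almost nothing about the rest of the pool.

Transposition maps ladders to ladders, so assume $m\le n$. We may also assume $\varepsilon,\gamma\le1/10$. Call $m\ge N^{1/2+\gamma}$ the *thick case* and $m\le N^{1/2-\gamma}$ the *thin case*. Put
$$K=\lfloor(1-\varepsilon)\lambda\rfloor,\qquad M=D/n,\qquad q=\lfloor M/N^{10}\rfloor,\qquad\Lambda=DN^{-1/2-\gamma/4}.$$
The hypotheses give, for large $N$,
$$K\le\sqrt{N\log N},\qquad K\Lambda=o(D),\qquad\Lambda/M\ge N^{0.4},\qquad m/\log N\to\infty.$$
Also $q2^{-K}$ grows faster than every power of $N$, since $D\ge2^\lambda$.

We now work in the geometric model and use only the nodes with free margins. An event is *overwhelming* if its failure probability decreases faster than every power of $1/N$.

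DEFINITION 5: A node set is a *reserve* if, for every integer $i$ with $[2iq,2(i+1)q]\subseteq[-\Lambda,\Lambda]$, it has a subset $B_i$ with
$$2iq\le-\sigma(B_i)<(2i+1)q.$$

LEMMA 9: *With overwhelming probability one can find $2K$ disjoint reserves while leaving a pool of other nodes whose margins have not been examined. The pool has $(1-o(1))m$ rows and $(1-o(1))n$ columns in the thick case, and at least $\varepsilon n/5$ columns in the thin case.*

*Proof:* We first choose $2K$ disjoint groups of rows, each with supply at least $2\Lambda$.

In the thick case take fixed groups of $\lceil4\Lambda m/D\rceil\ge N^{3\gamma/4}$ rows. By (3), it is overwhelming that all their supplies lie in $[2\Lambda,7\Lambda]$. Together they have $o(m)$ rows and supply $o(D)$.

In the thin case examine all rows. A supply is below $2\Lambda$ with probability at most $2N^{-\gamma}$. The probability that at least $\varepsilon m/4$ supplies are this small is at most $2^m(2N^{-\gamma})^{\varepsilon m/4}$. Together with (3), this makes it overwhelming that at least $(1-\varepsilon/3)m$ rows have supply at least $2\Lambda$ and that the total supply is at most $(1+\varepsilon/10)D$. Take the $2K\le(1-\varepsilon)m$ smallest of these rows as one-element groups. Their total supply is at most
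$$\frac{1-\varepsilon}{1-\varepsilon/3}(1+\varepsilon/10)D\le(1-\varepsilon/2)D.$$

In both cases, give a group of supply $r$ a set of $\lceil(1+\varepsilon/4)(r+\Lambda)/M\rceil$ *coarse columns*. Give it also $\lceil\log^2N\rceil$ *boxes*, each made of 44 lists of $\lceil N^{1/4}\rceil$ columns. All these columns are distinct. Their number is $o(n)$ in the thick case and at most $(1-\varepsilon/4)n+o(n)$ in the thin case, so the pool is large enough. We show that each group, with its columns, is a reserve.

With overwhelming probability the coarse demands of a group have three properties:

- their total is at least $r+\Lambda$;
- none exceeds $M\log^2N$;
- those not exceeding $M$ have total at least $M\log^2N$.

Insert these demands in increasing order. Each is at most $M$ plus the sum of its predecessors. By induction, consecutive subset sums of the coarse demands differ by at most $M$.

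Fix $i$ as in Definition 5. We put all rows of the group into $B_i$, and need columns with total demand in $[r+2iq,\,r+(2i+1)q)$. Take coarse columns with the largest total not exceeding $r+2iq-44M$, which is nonnegative. It remains to find box columns whose total lies in a given interval $I\subseteq[44M,46M]$ of $q$ integers.

In one box, let $Y$ count the choices of one column from each list with total in $I$. Put $\nu=\lceil N^{1/4}\rceil^{44}q/M\ge1$. One choice succeeds with probability at most $q/M$. Two distinct choices both succeed with probability at most $(q/M)^2$, since one contains a column absent from the other. Hence $\mathbb EY^2\le\nu+\nu^2\le2\nu^2$.

The first 43 demands of a choice are all at most $M$ with probability at least $2^{-43}$. The last must then take one of $q$ values in $[M,46M]$, each of probability at least $e^{-47}/M$. So $\mathbb EY\ge2^{-43}e^{-47}\nu$, and $\Pr(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2$ is at least a positive constant.

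The boxes are independent, so it is overwhelming that one of them succeeds. A union bound over the $O(N^{11})$ indices $i$ and the $2K$ groups completes the proof. □

Condition on everything examined in Lemma 9. The margins in the pool are still independent, with their original laws.

Fix a reserve, with its sets $B_i$, and a nonempty *target* interval $E$ of integers contained in $[1,q]$ or in $[-q,-1]$. Put
$$G=\bigcup_i\big(E-\sigma(B_i)\big).$$
If a subset $A$ of the pool has $\sigma(A)\in G$, then $\sigma(A\cup B_i)\in E$ for some $i$.

Let $\mathcal A$ be the family of all subsets of the pool with prescribed numbers of rows and columns, not both zero. A *selection* examines the pool and chooses uniformly an $A\in\mathcal A$ with $\sigma(A)\in G$. It fails if there is none. An *ideal selection* first chooses $A\in\mathcal A$ uniformly and then draws the margins of the pool conditionally on $\sigma(A)\in G$. After an ideal selection, given $A$ and its margins, the other margins are independent with their original laws.

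LEMMA 10: *Suppose that $|\mathcal A|\,|E|\ge4qN^{10}$, and that $\Pr(|\sigma(A)|>\Lambda/2)\le N^{-10}$ for each fixed $A\in\mathcal A$. Then the joint laws of the chosen set and the margins under the two kinds of selection are at total variation distance $O(N^{-5})$.*

*Proof:* The translates that form $G$ are disjoint. For each $j\in E$, the points $j-\sigma(B_i)$ lie one in each of the consecutive intervals $j+[2iq,2(i+1)q)$, and these intervals cover $[-\Lambda/2,\Lambda/2]$.

Fix $A$ and condition on all margins of the pool except that of one node of $A$. The conditional mass function of $\sigma(A)$ is unimodal with maximum at most $1/M$, so its variation is at most $2/M$. Replacing its value at each point $j-\sigma(B_i)$ by its average over the corresponding interval thus changes the sum over $i$ by at most $2/M$.

Put $p=|E|/(2q)$ and sum over $j$. The conditional probability that $\sigma(A)\in G$ is at most $p(1+4N^{-10})$. Averaging the corresponding lower estimate gives
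$$\Pr(\sigma(A)\in G)\ge p\big(\Pr(|\sigma(A)|\le\Lambda/2)-4N^{-10}\big)\ge p(1-5N^{-10}).$$
If $A\ne A'$, then $A$ has a node outside $A'$. So both sets have imbalance in $G$ with probability at most $p^2(1+4N^{-10})^2$.

Let $Y$ count the $A\in\mathcal A$ with $\sigma(A)\in G$. These estimates give
$$\mathbb EY\ge N^{10},\qquad\operatorname{Var}Y=O(N^{-10})(\mathbb EY)^2.$$
Consider a vector $\omega$ of margins and a set $A$ with $\sigma(A)\in G$ under $\omega$. This pair has probability $\Pr(\omega)/Y(\omega)$ under a selection. By the symmetry of the members of $\mathcal A$, it has probability $\Pr(\omega)/\mathbb EY$ under an ideal selection. The $\ell_1$ distance between the two laws, failure included, is therefore $\mathbb E|1-Y/\mathbb EY|$. This is $O(N^{-5})$ by the Cauchy–Schwarz inequality. □

*Proof of Theorem 6:* By Theorem 1 and Lemma 7, only the first inequality remains. For $1\le k\le K$ put $\tau_k=q(2+1/N)^{-k}$, and let $E_k$ be the set of integers in $[\tau_k,(1+1/N)\tau_k]$. For large $N$,
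$$E_k\subseteq[1,q],\qquad|E_k|\ge\frac{q2^{-k}}{4N},\qquad\sum_{l>k}(1+1/N)\tau_l<\tau_k.$$
Hence disjoint sets with imbalances in $E_k$ and in $-E_k$, for $k=K,K-1,\dots,1$, form a ladder of height $K$.

Assign one reserve to each of these $2K$ targets. Make the selections one after another, each time removing the chosen set from the pool. For the targets $\pm E_k$, the first hypothesis of Lemma 10 holds if
$$\log|\mathcal A|\ge k+12\log N. \tag{8}$$
We now prescribe the sizes of the sets and check both hypotheses.

*Thick case.* Take $\lceil\theta_km\rceil$ rows and $\lceil\theta_kn\rceil$ columns, where
$$\theta_k=\frac{2(k+12\log N)}{N\log N}.$$
These numbers are $o(m/\sqrt N)$ and $o(n/\sqrt N)$, uniformly in $k$. The fraction of the rows, or of the columns, used by all selections is at most
$$2\sum_{k\le K}\Big(\theta_k+\frac1m\Big)=\frac{2K^2}{N\log N}+o(1)\le(1-\varepsilon)^2+o(1).$$
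So the pool always keeps at least $\varepsilon m$ rows and $\varepsilon n$ columns. From $\binom rs\ge(r/s)^s$ we get $|\mathcal A|\ge(\sqrt N)^{\theta_kN}$, which is (8).

The absolute value of the mean of $\sigma(A)$, and the mean of each margin, are at most $D/m\le\Lambda N^{-3\gamma/4}$. The sum of the squared means of the margins in $A$ is at most $2D^2/(m\sqrt N)\le2\Lambda^2N^{-\gamma/2}$. The second hypothesis follows from (3).

*Thin case.* Take $m$ columns and no rows. All selections together use at most $m^2=o(n)$ columns, so the pool always keeps at least $2m$. Thus $|\mathcal A|\ge2^m$, and (8) holds because $k\le m/2$ and $m/\log N\to\infty$. With overwhelming probability $|\sigma(A)|\le mM\log^2N=o(\Lambda)$, which gives the second hypothesis.

In either case, replace the selections by ideal ones, one at a time, starting with the first. When all earlier selections are ideal, the current pool has independent margins with the original laws, so Lemma 10 applies. Each replacement changes the probability of failure by $O(N^{-5})$, and ideal selections never fail.

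Including the failure probability of Lemma 9, a ladder of height $K$ therefore exists in the geometric model with probability $1-O(N^{-4})$. It uses only free margins. By Lemma 5, it exists for uniform margins with probability $1-O(N^{-2})$.

Lemma 8 now gives $\log\Pi\ge K-1\ge(1-2\varepsilon)\lambda$, with costs of the stated form, and Lemma 7 applies to every run on these costs. As $\varepsilon$ is arbitrary, the proof is complete. □

## 6. CONCLUDING REMARKS

When all costs are zero, every arc from a surplus row to a deficit column is eligible in Step 1. Theorem 1 therefore holds for every rule that chooses the entering arc among these arcs. Under the hypotheses of Theorem 6, the least reduced cost rule with badly chosen costs is thus as slow as the worst such rule, up to a factor $1+o(1)$ in the exponent.

The two bounds meet for the following reason. Doubling the length of a run takes two more nearly balanced sets, so $2^K$ iterations require about $2(1+2+\dots+K)\approx K^2$ bits of numerical coincidence. Distributing $N$ nodes among $N^{1/2+o(1)}$ sets offers about $\frac12N\log N$ bits of choice.

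Three questions remain open. First, we have not proved the lower bound for the shapes $\mu=N^{1/2+o(1)}$, where the last two terms of (1) cross. Second, when $\lambda=O(\log N)$, our estimates show that $W$ is polynomial with probability tending to one, but do not determine the degree. Third, our costs are obtained by solving random subset sum problems, and we do not know how long a run can be forced by an adversary restricted to polynomial time.
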